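# Fault-Independent Exponential Compensation for Fully Actuated Systems with a State-Dependent Input Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren, Duan, Li and Kong compensate simultaneous actuator and sensor faults in fully actuated systems under a linear matrix inequality (LMI), and leave open the case in which the input matrix depends on the unmeasured state. This paper treats that case. The model is known, locally Lipschitz and of linear growth in the state, and the fault enters the measurement through a full-column-rank matrix. Under a contraction condition on the weakly unobservable subspace, we construct a continuous finite-dimensional output feedback with a global exponential state bound that is the same for every locally bounded fault. The LMI implies this condition. We then show that compensation is possible for every admissible plant with a given sensor arrangement if and only if one polynomial matrix has full column rank in the closed right half-plane. Its zeros give the supremum of the rates attainable for all such plants.

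## 1 Introduction

A fault that corrupts actuators and sensors together has to be cancelled by means of the measurements it corrupts. For fully actuated systems (FASs) [2], Ren, Duan, Li and Kong [1] do this with a descriptor observer and a compensating control law. Their main theorem gives exponential convergence without any bound on the fault. It requires a globally Lipschitz drift, a feasible LMI, and an input matrix $B$ that depends only on measured signals. Remark 1 of [1] defers the state-dependent case.

That case is different in kind. The error equation acquires the term $(B(x)-B(\hat x))u$, and $u$ must be as large as the fault, so no Lipschitz constant can be fixed in advance. Section 4 shows that a fixed observer gain can then fail, and that sometimes every controller fails.

Related methods cover parts of the problem. Hautus [3] identified the role of invariant zeros in linear unknown-input estimation. The LMI observers of [4] admit unbounded unknown inputs under a fixed incremental quadratic constraint. Observers with updated gain [5, 6] allow variable Lipschitz rates, but their transients depend on the gain, and [7] prevents peaking by saturation. State-dependent input matrices are treated semiglobally in [8–10], with $B$ close to a nominal gain. Recent disturbance rejection results concern linear single-input plants [11], or regulation to a small attractor [12]. The controllers in [8–12] tolerate model uncertainty, which neither [1] nor the present paper does. To our knowledge, none of these works gives a global, fault-independent exponential bound with a state-dependent $B$.

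The contributions, all under the regularity conditions of Assumption 1, are the following.

1. Under a contraction condition (Assumption 2), an observer has exponentially decaying error with overshoot arbitrarily close to one, uniformly over all inputs and faults (Theorem 1).
2. Under the same condition, a continuous controller gives a global, fault-independent exponential bound (Theorem 2). Both $B$ and the fault distribution matrix may depend on the state. No global Lipschitz constant, definiteness of $B$, or closeness to a nominal gain is required. The LMI of [1] is a special case (Proposition 1).
3. A rank condition on the sensors is necessary and sufficient for compensation to be possible for every admissible $B$ (Theorem 3).

Several ingredients are borrowed. The chain coordinates come from Morse [13], and dynamic scaling from [5, 6]. A high-gain differentiator feeds a second observer in [14]. Contraction along unmeasured directions is studied in [15]. The dense search follows Mårtensson [16], and transient control during such a search goes back to [17]. The new elements are a gain law whose total adaptation cost is independent of the signals, and a search whose total effect on the state is proportional to the initial error.

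Section 2 formulates the problem. Section 3 contains the designs and the solvability theorem, Section 4 gives examples, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $a_+=\max\{a,0\}$ and $\mathbf{sym}(X)=X+X^{\mathrm T}$. The symbol $\dagger$ denotes the pseudoinverse, and $1_{\mathcal B}$ the indicator of a set $\mathcal B$. The state space carries the inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$ of Assumption 2 whenever that assumption is in force. Other vector norms are Euclidean unless specified, and matrix norms are induced. Solutions are understood in the sense of Carathéodory, and differential inequalities hold almost everywhere.

### 2.2 System description and problem formulation

Consider the mixed-order FAS
$$
z_i^{(m_i)}\big|_{i=1\sim\xi}=f(x,w)+B(x,w)u+D_1(x,w)d,\qquad y=Cx+D_2d. \tag{1}
$$
The left side stacks the derivatives $z_i^{(m_i)}$ of $z_i\in\mathbb R^{r_i}$. The state $x\in\mathbb R^n$ stacks $z_i,\dot z_i,\dots,z_i^{(m_i-1)}$ for $i=1,\dots,\xi$. The input is $u\in\mathbb R^r$ with $r=\sum r_i$, and $d\in\mathbb R^q$ is the unknown fault or disturbance. The measured data are $w=(y,\zeta,t)$, where $\zeta$ is an external signal. The signals $d$ and $\zeta$ are only assumed measurable and locally bounded.

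**Assumption 1.** The matrix $D_2$ has full column rank, and $B$ is invertible everywhere. The functions $f,B,D_1$ are continuous, and Lipschitz in $x$ on compact sets of $(x,w)$. For $w$ in any compact set, $(|f|+\|B\|)/(1+|x|)$ and $\|D_1\|$ are bounded over $x\in\mathbb R^n$.

We call such plants *admissible*. Let $A$ be the block shift matrix of the integrator chains, and let $M$ inject $\mathbb R^r$ into their last blocks. Then $M^{\mathrm T}M=I$, $M^{\mathrm T}A=0$, and $(A,M)$ is controllable. Since $d=D_2^\dagger(y-Cx)$, every trajectory satisfies
$$
\dot x=\Phi(x,u,w):=Ax+M\big[f+Bu+D_1D_2^\dagger(y-Cx)\big],\qquad y_0=C_0x, \tag{2}
$$
where $y_0=(I-D_2D_2^\dagger)y$ and $C_0=(I-D_2D_2^\dagger)C$. We write $\Phi(x)$ when $u$ and $w$ are understood.

There is a continuous function $\rho\ge1$ such that
$$
|\Phi(x,u,w)-\Phi(x',u,w)|\le\rho(x',u,w)\,|x-x'|\quad\text{for all }x,x',u,w. \tag{3}
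$$
Indeed, the best constant is locally bounded in $(x',u,w)$. For $|x-x'|\le1$ this follows from the Lipschitz property, and otherwise from linear growth.

Let $\mathcal V$ be the weakly unobservable subspace of $(A,M,C_0)$, that is, the largest subspace of $\ker C_0$ with $A\mathcal V\subset\mathcal V+\operatorname{im}M$.

**Assumption 2.** There are an inner product on $\mathbb R^n$, with orthogonal projection $\Pi$ onto $\mathcal V$, and constants $\lambda,\gamma>0$ such that, for all $x,u,w$ and all $v\in\mathcal V$,
$$
\langle v,\Phi(x+v)-\Phi(x)\rangle\le-\lambda|v|^2,\qquad \big|\Pi[\Phi(x+v)-\Phi(x)]\big|\le\gamma|v|. \tag{4}
$$

We put $Q=I-\Pi$. If $\mathcal V=\{0\}$, as when all $z_i$ are measured without fault, Assumption 2 holds with every $\lambda$.

A *controller* is any causal rule, with a fixed initial internal state, that generates $u$ from $w$. It *compensates at rate* $\mu>0$ if closed-loop solutions exist, all maximal solutions are defined on $[0,\infty)$, and
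$$
|x(t)|\le c\,e^{-\mu t}|x(0)| \tag{5}
$$
with one constant $c$ for all $x(0)$, $d$ and $\zeta$.

**Remark 1.** Some growth restriction is needed even without faults. The plant $\ddot z=\dot z^3+u$, $y=z$, is not globally stabilizable by continuous finite-dimensional output feedback [18].

The design uses two lemmas. The first is a part of the structure theory in [13].

**Lemma 1.** *There is a full-row-rank matrix $\Gamma$ with $\ker\Gamma=\mathcal V$ whose rows form chains $c_{i1},\dots,c_{ik_i}$ such that, for suitable rows $g_{ij}$,*
$$
c_{i1}=g_{i0}C_0,\qquad c_{ij}M=0,\quad c_{ij}A=c_{i,j+1}+g_{ij}C_0\quad(1\le j<k_i).
$$

*Proof.* Let $\mathcal W_0=\{0\}$, let $\mathcal W_1$ be the row space of $C_0$, and put
$$\mathcal W_{j+1}=\mathcal W_1+\{cA:\ c\in\mathcal W_j,\ cM=0\}.$$
These increasing spaces are the annihilators of the iterates $\mathcal V_{j+1}=\ker C_0\cap A^{-1}(\mathcal V_j+\operatorname{im}M)$, $\mathcal V_0=\mathbb R^n$. Hence they stabilize at the annihilator of $\mathcal V$.

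Work downwards from the last level. Given a basis of $\mathcal W_{j+1}$ modulo $\mathcal W_j$, $j\ge1$, write each member as $cA$ modulo $\mathcal W_1$, with $c\in\mathcal W_j$ and $cM=0$. These predecessors are independent modulo $\mathcal W_{j-1}$, because a combination $c\in\mathcal W_{j-1}$ of them has $cA\in\mathcal W_j$. Complete them to a basis of $\mathcal W_j$ modulo $\mathcal W_{j-1}$, and repeat. The chosen rows form $\Gamma$. ∎

The second lemma bounds the total cost of the periods in which the observer gain is inadequate.

**Lemma 2.** *Let $a\ge0$, $0<\delta\le1$ and $h_0,\kappa_0\ge1$. Let $R\ge1$ be measurable and locally bounded on $[0,T)$, $T\le\infty$, and let*
$$
\dot h=h^2(2R-\delta h)_+,\qquad \dot\kappa=\Big(a\frac{\dot h}{h}-2h^2\Big)\kappa+R,\qquad h(0)=h_0,\ \ \kappa(0)=\kappa_0. \tag{6}
$$
*Then there is a measurable set $\mathcal B\subset[0,T)$ such that*
$$
R\kappa\le\delta\ \text{ outside }\mathcal B,\qquad \int_{\mathcal B}R\,dt\le\beta:=\frac{a+3+\log(\kappa_0h_0)}{h_0}. \tag{7}
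$$
*If $R$ is bounded, so are $h$, $\kappa$ and $1/\kappa$.*

*Proof.* Let $\mathcal B=\mathcal B_1\cup\mathcal B_2$, where $\mathcal B_1=\{R>\delta h\}$ and $\mathcal B_2=\{\kappa h>1\}$. The first claim is immediate. On $\mathcal B_1$ we have $R\le\dot h/h^2$, so $\int_{\mathcal B_1}R\le1/h_0$. Also $R\le h+\dot h/h^2$ everywhere.

Put $V=h^{-1}(\log\kappa h)_+$. Then $\dot V=0$ almost everywhere outside $\mathcal B_2$, while on $\mathcal B_2$
$$
\dot V\le(a+1)\frac{\dot h}{h^2}-2h+\frac{R}{\kappa h}\le(a+2)\frac{\dot h}{h^2}-h.
$$
Thus $\int_{\mathcal B_2}h\le V(0)+(a+2)/h_0$. Since $R\le h$ outside $\mathcal B_1$, (7) follows.

If $R\le\bar R$, then $h\le\bar h:=\max\{h_0,2\bar R/\delta\}$. The remaining bounds follow from $\dot\kappa\ge1-2\bar h^2\kappa$ and $\frac d{dt}(\kappa h^{-a})\le\bar R-2\kappa h^{-a}$. ∎

## 3 Fault-independent active compensation control

### 3.1 Nonlinear observer design

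The observer has two layers. The first is a high-gain estimator $\chi$ of $\Gamma x$:
$$
\begin{aligned}
\dot\chi_{ij}&=\chi_{i,j+1}+g_{ij}y_0+\alpha_{ij}h^{2j}(g_{i0}y_0-\chi_{i1}),\qquad j<k_i,\\
\dot\chi_{ik_i}&=c_{ik_i}\Phi(\hat x,u,w)+\alpha_{ik_i}h^{2k_i}(g_{i0}y_0-\chi_{i1}),
\end{aligned} \tag{8}
$$
where $\alpha_{ij}=\binom{k_i}{j}4^j$ and $\chi(0)=\Gamma\hat x(0)$. The second layer produces the estimates:
$$
\dot{\hat x}=\Phi(\hat x,u,w)+\frac R\kappa\sigma,\qquad \sigma=\Gamma^+(\chi-\Gamma\hat x),\qquad \hat d=D_2^\dagger(y-C\hat x). \tag{9}
$$
Here $\Gamma^+$ is the right inverse of $\Gamma$ with range $\mathcal V^\perp$, so that $\Gamma^+\Gamma=Q$. The scalars $h,\kappa$ obey (6). The variable $\kappa$ will bound the relative error of $\chi$, so (9) gives little weight to $\chi$ while $\chi$ peaks. If $\mathcal V=\mathbb R^n$, the first layer is absent and $\sigma=0$.

Let $\tilde x=x-\hat x$ and $\eta_{ij}=h^{2(k_i-j)}(c_{ij}x-\chi_{ij})$. Lemma 1 gives
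$$
\dot\eta=h^2H\eta+\frac{\dot h}h\Lambda\eta+G[\Phi(x)-\Phi(\hat x)].
$$
The matrix $H$ is block companion with all eigenvalues equal to $-4$, and $\Lambda=\operatorname{diag}(2(k_i-j))$. The matrix $G$ has row $c_{ik_i}$ in position $(i,k_i)$ and zero rows elsewhere.

Choose an inner product with $\langle\eta,H\eta\rangle_*\le-3|\eta|_*^2$, scaled so that $\|\Gamma^+\|\,|\eta|\le|\eta|_*$. By (3), there are constants $a\ge0$, $b\ge2$ and $c_0\ge1$, independent of $h_0\ge1$, such that
$$
\frac d{dt}|\eta|_*\le\Big(a\frac{\dot h}h-3h^2\Big)|\eta|_*+b\rho(\hat x,u,w)|\tilde x|,\qquad |\eta(0)|_*\le c_0h_0^{2n}|\tilde x(0)|. \tag{10}
$$
Use this $a$ and $\kappa_0=c_0h_0^{2n}$ in (6). Then $\beta\to0$ as $h_0\to\infty$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, $0<\mu<\lambda$ and $0<\varepsilon\le1$. Put $\delta=\min\{1,(\lambda-\mu)/2\}$, and take $h_0\ge\max\{1,\sqrt\lambda\}$ so large that $e^{2\beta}\le1+\varepsilon$. Consider any solution of (1), (6), (8), (9) on $[0,T)$ for which $u$ and $R$ are measurable and locally bounded and $R\ge b\rho(\hat x,u,w)+\lambda$. Then*
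$$
\max\Big\{|\tilde x(t)|,\ \frac{|\sigma(t)|}{1+\kappa(t)}\Big\}\le(1+\varepsilon)e^{-\mu t}|\tilde x(0)|, \tag{11}
$$
$$
\int_0^Te^{\mu t}R\,|Q\tilde x|\,dt\le6|\tilde x(0)|, \tag{12}
$$
*and $|d-\hat d|\le\|D_2^\dagger C\|\,|\tilde x|$. If $x$ and $R$ are bounded on $[0,T)$, so are $\hat x,\chi,h,\kappa$ and $1/\kappa$.*

*Proof.* We first derive a dissipation inequality and then use it twice.

Put $\mu_1=\lambda-\delta\ge\mu+\delta$ and
$$
Y(t)=e^{\mu_1t}|\tilde x(t)|,\qquad Z(t)=\max_{[0,t]}Y,\qquad E(t)=e^{-\mu_1t}Z(t)\ge|\tilde x(t)|.
$$
Fix $t$. By (10) and $\mu_1\le h^2$, the function $s\mapsto e^{\mu_1s}|\eta(s)|_*$ is a subsolution on $[0,t]$ of the linear equation satisfied by $s\mapsto\kappa(s)Z(t)$, and its initial value is no larger. Hence $|\eta|_*\le\kappa E$. Since $h\ge1$,
$$
|\sigma-Q\tilde x|=|\Gamma^+(\chi-\Gamma x)|\le|\eta|_*\le\kappa E. \tag{13}
$$

Write $x=(\hat x+Q\tilde x)+\Pi\tilde x$. By (3) and (4),
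$$
\begin{aligned}
\langle\tilde x,\Phi(x)-\Phi(\hat x)\rangle
&=\langle Q\tilde x,\Phi(x)-\Phi(\hat x)\rangle+\langle\Pi\tilde x,\Phi(x)-\Phi(\hat x+Q\tilde x)\rangle\\
&\qquad+\langle\Pi\tilde x,\Phi(\hat x+Q\tilde x)-\Phi(\hat x)\rangle\\
&\le2\rho|\tilde x||Q\tilde x|-\lambda|\Pi\tilde x|^2\le-\lambda|\tilde x|^2+RE|Q\tilde x|.
\end{aligned}
$$
Combining this with (9), (13) and $\sigma\in\mathcal V^\perp$ gives
$$
\frac12\frac d{dt}|\tilde x|^2\le-\lambda|\tilde x|^2+2RE|Q\tilde x|-\frac R\kappa|Q\tilde x|^2. \tag{14}
$$

The sum of the last two terms is at most $R\kappa E^2$, and also at most $2RE^2$. By Lemma 2,
$$
\tfrac12\tfrac d{dt}Y^2\le-\delta Y^2+(\delta+2R1_{\mathcal B})Z^2.
$$
The function $Z$ is locally Lipschitz. Almost everywhere, $\dot Z=0$ on $\{Y<Z\}$ and $\dot Z=\dot Y$ on $\{Y=Z\}$. Thus $\frac d{dt}Z^2\le4R1_{\mathcal B}Z^2$, and
$$Z\le\bar Z:=e^{2\beta}|\tilde x(0)|.$$
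Together with (13), this proves (11).

Next, keep half of the last term in (14). The same two bounds give
$$
\frac d{dt}|\tilde x|^2\le-2\lambda|\tilde x|^2+4(\delta+R1_{\mathcal B})E^2-\frac R\kappa|Q\tilde x|^2.
$$
Multiply by $e^{(\mu+\mu_1)t}$ and integrate. Since $\mu+\mu_1<2\lambda$ and $e^{(\mu+\mu_1)t}E^2\le e^{-\delta t}\bar Z^2$,
$$
\int_0^Te^{(\mu+\mu_1)t}\frac R\kappa|Q\tilde x|^2dt\le(5+4\beta)\bar Z^2.
$$
Outside $\mathcal B$ we have $R^2\le\delta R/\kappa$, and $\int_0^\infty\delta e^{-(\mu_1-\mu)t}dt\le1$. By the Cauchy–Schwarz inequality, the part of (12) outside $\mathcal B$ is at most $\sqrt{5+4\beta}\,\bar Z$. The part on $\mathcal B$ is at most $\beta\bar Z$. As $\beta\le\frac12\log2$, (12) follows.

The remaining claims follow from (9), (13) and Lemma 2. ∎

Estimate (12) holds however large $R$ is chosen. The controller exploits this freedom.

### 3.2 Observer-based control with active compensation

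An accurate observer does not yet solve the control problem. The component $\Pi\tilde x$ decays at a limited rate, and its effect through $B$ is multiplied by an arbitrarily large input. We therefore evaluate the model at a trial state $\hat x+\theta$, $\theta\in\mathcal V$, and change $\theta$ when the trial predicts the motion badly.

Fix $0<\mu<\lambda$. Choose $K$ so that the eigenvalues of $A_K=A-MK$ have real parts below $-\mu$, and put $S=M^{\mathrm T}Q$. For $\theta\in\mathcal V$ and $\nu\in\mathbb R^r$, let $U(\hat x,\theta,\nu,w)$ be the solution $u$ of the linear equation
$$
M^{\mathrm T}\Pi\,\Phi(\hat x,u,w)+S\,\Phi(\hat x+\theta,u,w)=-K\hat x-\nu. \tag{15}
$$
The second inequality in (4) holds for all $u$, which forces $\Pi MB(\hat x+\theta,w)=\Pi MB(\hat x,w)$. The coefficient of $u$ in (15) is therefore $B(\hat x+\theta,w)$, so $U$ is well defined and continuous. For $\theta=0$ and $\nu=0$ it is the control law of [1], with $B$ and $D_1$ evaluated at $\hat x$.

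Choose a sequence $(\theta_j)$ in $\mathcal V$ having every point of $\mathcal V$ as a subsequential limit. Let $\Theta:[0,\infty)\to\mathcal V$ be continuous, with $\Theta=\theta_j$ on $[3j,3j+2]$. Let $\operatorname{sat}$ be the radial projection of $\mathbb R^r$ onto the ball of radius $2$. From additional states $\varsigma\in\mathbb R^r$ and $\psi,\tau\in\mathbb R$, compute in order
$$
\begin{aligned}
\theta&=\psi\,\Theta(\tau),\\
\ell&=(1+\|S\|)(1+|\Theta(\tau)|)\max_{|\nu'|\le2}\rho\big(\hat x+\theta,U(\hat x,\theta,\nu',w),w\big),\\
\omega&=\ell\tau^3,\qquad \nu=\omega(S\hat x-\varsigma),\\
u&=U(\hat x,\theta,\operatorname{sat}\nu,w),\qquad R=b\rho(\hat x,u,w)+\lambda+\tau^2\omega.
\end{aligned} \tag{16}
$$
The additional states obey
$$
\begin{aligned}
\dot\varsigma&=S\Phi(\hat x+\theta,u,w)+\nu,&\varsigma(0)&=S\hat x(0),\\
\dot\psi&=-\mu\psi+|\sigma|/(1+\kappa),&\psi(0)&=0,\\
\dot\tau&=\ell\tau^2\min\{1,(|\nu|-1)_+\},&\tau(0)&=4+\mu.
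\end{aligned} \tag{17}
$$
The observer is tuned as in Theorem 1, for the rate $(\mu+\lambda)/2$ and $\varepsilon=1$. The whole controller is continuous, has no algebraic loop, and has order at most $2n+r+4$.

**Theorem 2.** *Let Assumptions 1 and 2 hold and $0<\mu<\lambda$. For all $x(0),\hat x(0)$ and all measurable locally bounded $d,\zeta$, every maximal solution of (1), (6), (8), (9), (16), (17) is defined on $[0,\infty)$ and satisfies*
$$
|x(t)|\le c\,e^{-\mu t}\big(|x(0)|+|\tilde x(0)|\big). \tag{18}
$$
*The constant $c$ depends only on $A,M,K,\mathcal V,\lambda,\gamma,\mu$ and the inner product. In particular, with $\hat x(0)=0$ the controller compensates at rate $\mu$. If $d,\zeta$ are bounded and $f,B,D_1,\rho$ do not depend explicitly on $t$, then $u$ and all controller states are bounded.*

*Proof.* Solutions exist locally by continuity. Take a maximal one, defined on $[0,T)$. We first prove (18) on $[0,T)$, and then show that the search cannot diverge.

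*Part 1: the state estimate.* Here $c$ denotes constants with the stated dependence. By (11), applied with rate $(\mu+\lambda)/2$, and by (17),
$$
|\tilde x|+\psi\le E_0e^{-\mu t},\qquad E_0=\Big(2+\frac4{\lambda-\mu}\Big)|\tilde x(0)|.
$$
Put $\Delta=S[\Phi(x)-\Phi(\hat x+\theta)]$ and $\varpi=Sx-\varsigma$. By (3) and the definition of $\ell$,
$$
|\Delta|\le\ell|\tilde x-\theta|,\qquad |\Delta|\le\ell E_0e^{-\mu t}. \tag{19}
$$
Moreover,
$$
\dot\varpi=\Delta-\nu,\qquad \nu=\omega(\varpi-S\tilde x),\qquad |S\tilde x|\le\|S\|\,|Q\tilde x|. \tag{20}
$$
Split $\varpi=\varpi_1+\varpi_2$, where
$$
\dot\varpi_1=-\omega\varpi_1+\Delta,\quad\varpi_1(0)=0,\qquad
\dot\varpi_2=-\omega\varpi_2+\omega S\tilde x,\quad\varpi_2(0)=S\tilde x(0).
$$
Since $\tau\ge4+\mu$ and $\ell\ge1$, we have $3\dot\tau/\tau+\mu\le4\ell\tau\le\omega/2$. Hence $W_1=\tau^3e^{\mu t}|\varpi_1|$ and $W_2=e^{\mu t}|\varpi_2|$ satisfy
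$$
\dot W_1\le-\tfrac\omega2W_1+\omega E_0,\qquad \dot W_2\le-\tfrac\omega2W_2+\|S\|e^{\mu t}R|Q\tilde x|.
$$
Using (12) for the second inequality, we obtain
$$
W_1\le2E_0,\qquad \sup W_2+\int_0^T\omega W_2\,dt\le c|\tilde x(0)|. \tag{21}
$$

The difference $\nu-\operatorname{sat}\nu$ vanishes unless $|\nu|>2$, and in that case $\ell=\dot\tau/\tau^2$. Therefore
$$
e^{\mu t}|\nu-\operatorname{sat}\nu|\le2E_0\frac{\dot\tau}{\tau^2}+\omega W_2+\|S\|e^{\mu t}R|Q\tilde x|. \tag{22}
$$
The integral of the right side is at most $c|\tilde x(0)|$, however far the search proceeds.

Passing through the point $\hat x+Q\tilde x$ and using (3) and (4), we also have
$$
\big|\Pi[\Phi(x)-\Phi(\hat x)]\big|\le\gamma|\tilde x|+R|Q\tilde x|. \tag{23}
$$
Now $\dot x=Ax+MM^{\mathrm T}\Phi(x)$ and $M^{\mathrm T}=M^{\mathrm T}\Pi+S$. By (15) and (20), $\bar x=x-M\varpi$ satisfies
$$
\dot{\bar x}=A_K\bar x+A_KM\varpi+M\Big(K\tilde x+\nu-\operatorname{sat}\nu+M^{\mathrm T}\Pi[\Phi(x)-\Phi(\hat x)]\Big).
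$$
Multiply the forcing term by $e^{\mu t}$. By (12) and (21)–(23), its norm is then at most the sum of the constant $c|\tilde x(0)|$ and a function with integral at most $c|\tilde x(0)|$. Since $A_K+\mu I$ is Hurwitz, variation of constants and (21) give (18) on $[0,T)$.

*Part 2: continuation.* Suppose $T<\infty$. By Part 1, the signals $x,\hat x,w,\psi,\varpi,\varsigma$ are bounded. If $\tau$ were bounded, then $\ell,u,R$ would be bounded. By Theorem 1 the solution would stay in a compact subset of its domain, contradicting maximality. So $\tau\to\infty$ as $t\to T$.

The function $e^{\mu t}\psi$ is nondecreasing and bounded, so $\psi$ has a limit $\psi_T$. If $\psi_T=0$, then $\psi$, $\sigma$ and $\theta$ vanish identically. This gives $\frac d{dt}(S\hat x-\varsigma)=-\omega(S\hat x-\varsigma)$, so $\nu\equiv0$ and $\tau$ is constant. Hence $\psi_T>0$.

Since $\Pi\sigma=0$, the derivative of $\Pi\tilde x$ is $\Pi[\Phi(x)-\Phi(\hat x)]$. It is integrable by (23) and (12), so $\Pi\tilde x$ has a limit $v_T\in\mathcal V$. From now on let $j\to\infty$ along a subsequence with $\theta_j\to v_T/\psi_T$.

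Put $N=3j$. Let $t_j<t_j'<t_j''$ be the first times at which $\tau$ equals $N$, $N+1$ and $N+2$, and let $I_j=[t_j,t_j'']$. On $I_j$ we have $\Theta(\tau)=\theta_j$. Therefore $\ell\le\bar\ell$ on $I_j$, with $\bar\ell$ independent of $j$, and
$$\sup_{I_j}|\Pi\tilde x-\theta|\to0.$$
Let $\epsilon_0=1/(8\bar\ell)$. For large $j$, (19) gives $|\Delta|\le\ell(\epsilon_0+|Q\tilde x|)$ on $I_j$. Define $W=(|\varpi|-\epsilon_0N^{-3})_+$. Since $\ell N^3\le\omega\le8\bar\ell N^3$ on $I_j$, (20) yields
$$
\dot W\le-\omega W+(1+\|S\|)\,\omega|Q\tilde x|,\qquad (|\nu|-1)_+\le\omega W+\|S\|\,\omega|Q\tilde x|. \tag{24}
$$
Because $R\ge\tau^2\omega$, $t_j\to T$, and the integral in (12) is finite,
$$\int_{I_j}\omega|Q\tilde x|\,dt=o(N^{-2}).$$
Also $\omega\ge\tau\dot\tau$, so $\int_{t_j}^{t_j'}\omega\,dt\ge N$. As $\varpi$ is bounded, the first inequality in (24) gives $W(t_j')=O(e^{-N})+o(N^{-2})$. Integrating it once more gives $\int_{t_j'}^{t_j''}\omega W\,dt=o(N^{-2})$. The second inequality in (24) now yields
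$$
1=\int_{t_j'}^{t_j''}\dot\tau\,dt\le4\bar\ell N^2\int_{t_j'}^{t_j''}(|\nu|-1)_+\,dt\longrightarrow0.
$$
This contradiction proves $T=\infty$.

For the last assertion, suppose that $\tau\to\infty$ as $t\to\infty$. Since $\Pi\tilde x\to0$ and $\psi,y,\zeta$ are bounded, the preceding argument applies along a subsequence with $\theta_j\to0$ and gives the same contradiction. So $\tau$ is bounded. Then $u$ and $R$ are bounded, and Theorem 1 bounds the observer states. ∎

**Remark 2.** Suppose the second inequality in (4) holds without $\Pi$, as it does when $\mathcal V=\{0\}$. Then the search can be omitted. With $u=U(\hat x,0,0,w)$ and $R=b\rho+\lambda$, we have $|\dot x-A_Kx|\le c(|\tilde x|+R|Q\tilde x|)$. Theorem 1 then gives (18) and global existence directly.

### 3.3 Solvability conditions

We first show that Theorem 2 covers the plants of [1]. Put
$$H_1=[I_n\ \ 0_{n\times q}],\qquad \tilde C=[C\ \ D_2],\qquad \tilde A(y)=H_1^{\mathrm T}[A\ \ MD_1(y)].$$
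The design condition of [1, Theorem 1] provides $P_e>0$, matrices $T_e,N_e,L$ and scalars $\mu_e,\eta_e>0$ such that $T_eH_1^{\mathrm T}H_1+N_e\tilde C=I$ and, for all $y$,
$$
\begin{bmatrix}\mathbf{sym}\big(P_e(T_e\tilde A(y)-L\tilde C)\big)+2\mu_eP_e+\eta_e\gamma_f^2H_1^{\mathrm T}H_1&P_eT_eH_1^{\mathrm T}M\\ \ast&-\eta_eI\end{bmatrix}<0. \tag{25}
$$

**Proposition 1.** *Consider an admissible plant in which, as in [1], $B$ is independent of $x$, $D_1=D_1(y)$ is bounded, and $f$ is $\gamma_f$-Lipschitz in $x$ for the Euclidean norm. Then (25) implies Assumption 2 with $\lambda=\mu_e$.*

*Proof.* For $v\in\mathcal V$ put $Jv=(v,-D_2^\dagger Cv)$. Then $\tilde CJv=C_0v=0$, and hence $T_eH_1^{\mathrm T}v=Jv$. The bilinear form
$$\mathfrak b(v,x)=(Jv)^{\mathrm T}P_eT_eH_1^{\mathrm T}x$$
on $\mathcal V\times\mathbb R^n$ therefore restricts to an inner product on $\mathcal V$. It follows that $\{x:\mathfrak b(v,x)=0\ \text{for all }v\in\mathcal V\}$ is a complement of $\mathcal V$. Extend the inner product so that this complement is orthogonal to $\mathcal V$. Then $\langle v,x\rangle=\mathfrak b(v,x)$.

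With $\Delta f=f(x+v,w)-f(x,w)$, we have
$$\tilde AJv+H_1^{\mathrm T}M\Delta f=H_1^{\mathrm T}[\Phi(x+v)-\Phi(x)].$$
Evaluating the quadratic form (25) at $(Jv,\Delta f)$ gives the first inequality in (4). The second holds because $\Phi$ is Lipschitz in $x$, uniformly in $u$ and $w$. ∎

We now let $B$ depend arbitrarily on the state. Define
$$\Psi(s)=\operatorname{blockdiag}\big([I_{r_i}\ \ sI_{r_i}\ \cdots\ s^{m_i-1}I_{r_i}]^{\mathrm T}\big).$$
Call $s\in\mathbb C$ a *zero* if $\operatorname{rank}[C\Psi(s)\ \ D_2]<r+q$. The zeros form a finite set or all of $\mathbb C$. Let $\lambda^*=\inf\{-\operatorname{Re}s:\ s\text{ is a zero}\}$, with $\lambda^*=\infty$ if there are none.

**Theorem 3.** *Fix the sizes $m_i,r_i$, the matrix $C$, and $D_2$ of full column rank $q\ge1$.*

*(a) If $0<\mu<\lambda^*$, every admissible plant satisfies Assumption 2 with some $\lambda>\mu$. It is compensated at rate $\mu$ by the controller of Theorem 2, with a constant $c$ in (5) that is independent of $f,B,D_1$.*

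*(b) Let $s_0$ be a zero. Fix any $f=f(x,\zeta,t)$ as in Assumption 1, any constant $D_1\ne0$, and $0<\varepsilon<1$. There is an admissible $B(x,t)$, with $\|B-I\|\le\varepsilon$ and Lipschitz constant at most $\varepsilon$ in $x$, for which no controller compensates at any rate $\mu>-\operatorname{Re}s_0$.*

*Consequently, for each fixed pair $f,D_1$ as in (b), compensation at some positive rate is possible for every admissible $B$ if and only if*
$$
\operatorname{rank}[C\Psi(s)\ \ D_2]=r+q\quad\text{whenever }\operatorname{Re}s\ge0. \tag{26}
$$

*Proof.* Over $\mathbb C$, $(sI-A)v\in\operatorname{im}M$ holds exactly when $v\in\operatorname{im}\Psi(s)$. So $s$ is a zero exactly when some $v\ne0$ satisfies
$$
C_0v=0,\qquad (sI-A)v\in\operatorname{im}M. \tag{27}
$$

(a) By the definition of $\mathcal V$, there is a linear map $A_0:\mathcal V\to\mathcal V$ with $(A-A_0)\mathcal V\subset\operatorname{im}M$. By (27), every eigenvalue of any such map is a zero.

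Suppose $0\ne v_0\in\mathcal V\cap\operatorname{im}M$. Then $A_0+kv_0v_0^{\mathrm T}$ is another such map, and its trace is positive for large $k$. This contradicts $\lambda^*>0$. Hence $\mathcal V$ has a complement that contains $\operatorname{im}M$.

Take $\mu<\lambda<\lambda^*$. By Lyapunov's theorem, $\mathcal V$ has an inner product with $\langle v,A_0v\rangle\le-\lambda|v|^2$. Extend it so that the chosen complement is orthogonal to $\mathcal V$. Then $\Pi M=0$, and
$$\Pi[\Phi(x+v)-\Phi(x)]=\Pi Av=A_0v\qquad(v\in\mathcal V).$$
Thus (4) holds with data independent of $f,B,D_1$, and Theorem 2 applies.

(b) Let $v_0$ satisfy (27) for $s_0$. If its real and imaginary parts are linearly dependent, we may take $v_0$ real. In that case (27) also holds for $\operatorname{Re}s_0$, and we replace $s_0$ by it. In either case $v(t)=\operatorname{Re}(e^{s_0t}v_0)$ satisfies
$$
\dot v=Av+MM^{\mathrm T}\dot v,\qquad C_0v=0,\qquad |v(t)|\ge c_1e^{t\operatorname{Re}s_0}
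$$
for some $c_1>0$.

Take $\zeta\equiv0$, choose $d_0$ with $D_1d_0\ne0$, and put
$$
\begin{aligned}
\phi(t)&=M^{\mathrm T}\dot v-f(v,0,t)+f(0,0,t)+D_1D_2^\dagger Cv,\\
d^*(t)&=k(t)d_0,\qquad u^*(t)=-f(0,0,t)-D_1d^*(t).
\end{aligned}
$$
Choose the continuous function $k$ so large that $\varepsilon|u^*|>|\phi|(1+2/|v|)$ for all $t$. Then
$$
B(x,t)=I+\sin\Big(\frac\pi2\,\frac{v(t)^{\mathrm T}x}{|v(t)|^2}\Big)\frac{\phi(t)u^*(t)^{\mathrm T}}{|u^*(t)|^2}
$$
has the stated bounds. Moreover $B(0,t)=I$ and $B(v(t),t)u^*=u^*+\phi$.

Suppose a controller compensates at rate $\mu$. For $x(0)=0$ and $d=d^*$, (5) forces $x\equiv0$. So the controller answers the output $y=D_2d^*$ with the input $u^*$.

Substitution in (1) shows that $x=v(t)$ is a trajectory for the same input $u^*$ and the fault $d^*-D_2^\dagger Cv$. Its output is $D_2d^*+C_0v=D_2d^*$. It is therefore also a closed-loop solution, and (5) forces $\mu\le-\operatorname{Re}s_0$.

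Finally, (26) is equivalent to $\lambda^*>0$, so the last assertion follows from (a) and (b). ∎

**Remark 3.** Necessity in Theorem 3 concerns the worst case over $B$. An individual plant that violates (26) may still satisfy Assumption 2. The endpoint rate $\mu=\lambda^*$ is not addressed.

## 4 Illustrative examples

### 4.1 A plant that no controller compensates

Consider
$$\dot x=B(x)u+d,\qquad y=x+d.$$
For $B\equiv2$, take $T_e=\left[\begin{smallmatrix}1&0\\-1&0\end{smallmatrix}\right]$, $N_e=[0\ \ 1]^{\mathrm T}$ and $L=[1\ \ 0]^{\mathrm T}$. Then $T_e\tilde A-L\tilde C=-I$, and (25) holds with $P_e=I$, $\eta_e=2$ and small $\mu_e,\gamma_f$.

Now take $B(x)=2+\sin x$, which leaves (25) unchanged. The pairs $(x,d)=(0,-\pi)$ and $(\pi/2,-3\pi/2)$ are both equilibria with $u=\pi/2$ and $y=-\pi$. A controller that holds the first also holds the second. Thus the LMI alone does not suffice for a state-dependent $B$, even for a time-invariant plant with constant faults.

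### 4.2 Failure of fixed observer gains

Consider
$$\ddot z=(2+\sin\dot z)u+d,\qquad y=(z,d).$$
Use the observer and control law of [1], with $B$ evaluated at $\hat x$. For constant $d$, linearize at $x=\hat x=0$, $\hat d=d$, where $u=-d/2$. The closed-loop Jacobian is block triangular. Since $CM=0$ gives $T_eH_1^{\mathrm T}M=H_1^{\mathrm T}M$, its error block has trace
$$\operatorname{tr}(T_e\tilde A-L\tilde C)-d/2.$$
Every fixed choice of gains is therefore destabilized by some constant fault. Here $\mathcal V=\{0\}$, so the controller of Remark 2 compensates at any prescribed rate.

### 4.3 The electromechanical system

The third-order electromechanical model of [1] has a drift containing $\dot z\cos z$, where $z$ is the link angle. This term is not globally Lipschitz, but it satisfies Assumption 1. For that model $\det[C\Psi(s)\ \ D_2]=0.1$, so there are no zeros. Theorem 3 gives global compensation at every rate. This remains true if the constant input gain is replaced by any admissible function of the state.

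### 4.4 An input direction governed by a hidden state

Let $z,u,d\in\mathbb R^2$, let $B(x)$ be the rotation through the angle given by the first component of $z$, and consider
$$
\dddot z=f(x)+B(x)u+d,\qquad y=(z+\dot z,\ \ddot z+d).
$$
The only zero is $-1$, and $\mathcal V=\{(a,-a,a):a\in\mathbb R^2\}$. Along $\mathcal V$ the matrix $B$ runs through all rotations. In particular, no constant $\hat B$ satisfies the closeness condition $\|(B-\hat B)\hat B^{-1}\|<1$ of [9] on a large ball. Theorem 3 gives global compensation at every rate $\mu<1$, for every locally Lipschitz $f$ of linear growth.

## 5 Conclusion

Under Assumptions 1 and 2, a FAS with a state-dependent input matrix can be stabilized by continuous output feedback with one global exponential bound for all locally bounded faults. The result includes the LMI setting of [1]. The rank condition (26) describes exactly the sensor arrangements for which this is possible for every admissible input matrix.

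The guarantees require an exact model and the prescribed initial values of the auxiliary states. The variable $\chi$ may peak, the gains $h$ and $\tau$ never decrease, and no robustness to additional measurement noise is claimed. Designs that reduce the gains after a fault has passed are a natural next step.

## References

[1] W. Ren, G.-R. Duan, P. Li, H. Kong. Observer-based active fault/disturbance compensation control for fully actuated systems. arXiv:2603.00981, 2026.

[2] G.-R. Duan. High-order fully actuated system approaches: Part I. Models and basic procedure. *Int. J. Syst. Sci.*, 52, 2021.

[3] M. L. J. Hautus. Strong detectability and observers. *Linear Algebra Appl.*, 50, 1983.

[4] M. Corless, A. Chakrabarty. $\mathcal L_2$ observers for a class of nonlinear systems with unknown inputs. arXiv:1902.08288, 2019.

[5] L. Praly. Asymptotic stabilization via output feedback for lower triangular systems with output dependent incremental rate. *IEEE Trans. Autom. Control*, 48, 2003.

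[6] V. Andrieu, L. Praly, A. Astolfi. High gain observers with updated gain and homogeneous correction terms. *Automatica*, 45, 2009.

[7] D. Astolfi, L. Marconi, L. Praly, A. R. Teel. Low-power peaking-free high-gain observers. *Automatica*, 98, 2018.

[8] L. B. Freidovich, H. K. Khalil. Performance recovery of feedback-linearization-based designs. *IEEE Trans. Autom. Control*, 53, 2008.

[9] L. Wang, C. M. Kellett. Robust output feedback stabilization of multivariable invertible nonlinear systems: a feedback linearization-based method. arXiv:1910.01903, 2019.

[10] W. Ha, J. Back. An output feedback stabilizer for MIMO nonlinear systems with uncertain input gain: nonlinear nominal model. arXiv:1903.07290, 2019.

[11] H. Kim, T. Berger. Funnel-precompensated disturbance observer for uncertain minimum-phase SISO linear systems of arbitrary relative degree. arXiv:2610.28842, 2026.

[12] S. Messineo. Disturbance rejection for classes of nonlinear systems. arXiv:2609.10553, 2026.

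[13] A. S. Morse. Structural invariants of linear multivariable systems. *SIAM J. Control*, 11, 1973.

[14] K. Kalsi, J. Lian, S. Hui, S. H. Żak. Sliding-mode observers for systems with unknown inputs: a high-gain approach. *Automatica*, 46, 2010.

[15] R. G. Sanfelice, L. Praly. Convergence of nonlinear observers on $\mathbb R^n$ with a Riemannian metric (Part I). *IEEE Trans. Autom. Control*, 57, 2012.

[16] B. Mårtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Syst. Control Lett.*, 6, 1985.

[17] D. E. Miller, E. J. Davison. An adaptive controller which provides an arbitrarily good transient and steady-state response. *IEEE Trans. Autom. Control*, 36, 1991.

[18] F. Mazenc, L. Praly, W. P. Dayawansa. Global stabilization by output feedback: examples and counterexamples. *Syst. Control Lett.*, 23, 1994.
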